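# OPTIMAL LEARNING GUARANTEES FOR TWO-LAYER GRAPH CONVOLUTIONAL NETWORKS ON GENERAL STOCHASTIC BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph convolutional networks (GCNs) are routinely trained to complete a partial labeling of one graph. On the stochastic block model, the training guarantee of Lu (2022) covers two equal communities, degree of order $\log^3 n$ and a constant fraction of revealed labels. This is far from the statistical limits of the problem. We show that a two-layer ReLU GCN reaches those limits, for any fixed number of unequal communities and for degrees that diverge arbitrarily slowly. From a suitably scaled Gaussian initialization of width $O(\log\frac1\delta)$, a constant number of gradient steps on a single graph brings the error exponent arbitrarily close to the information-theoretic optimum, with probability $1-\delta-o(1)$. In particular, the network achieves exact recovery down to the Chernoff–Hellinger threshold. When a typical vertex has only $O(1)$ labeled neighbors, we determine the best exponent of the two-layer architecture and show that training attains it as well. The proof combines a perceptron analysis of the non-convex dynamics with a large deviation principle for the output.

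## 1 INTRODUCTION

Learning guarantees for neural networks usually show that training succeeds when the signal is very strong. They rarely say whether the network competes with an algorithm designed for the problem. The stochastic block model (SBM) is a good place to ask this question, because its optimal error rates are known down to the constant in the exponent.

Lu (2022) analyzed a two-layer GCN (Kipf & Welling, 2017) whose inputs are the revealed labels. That result concerns two equal communities, degree $\Theta(\log^3 n)$ and a constant label rate. With width $h\ge1/\delta$, coordinate descent reaches error $O(\epsilon)$, for $\epsilon\gtrsim n^{-1/2}$, with probability $1-\delta$. It takes $O(\log\log\frac1\epsilon)$ epochs, each with an inner loop for the bias and a learning rate defined by a population expectation. Sparser graphs and more communities were left open. In this paper we treat both, and obtain the sharp error exponent at every label rate.

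### 1.1 Graph neural networks on block models

The statistical benchmarks are classical. The exact recovery threshold is given by Abbe et al. (2016) for two symmetric communities and by Abbe & Sandon (2015) in general. For two communities, revealing a fixed fraction of the labels does not move it (Saad & Nosratinia, 2018). Optimal error exponents appear in Zhang & Zhou (2016), Yun & Proutière (2016) and Liu et al. (2026). Mossel & Xu (2016) and Cai et al. (2016) analyze message passing with side information. All of these works use purpose-built estimators.

Most GCN theory supplies each vertex with an informative feature vector. In that setting, Baranwal et al. (2021) and Chen et al. (2026) study separability after convolution at polylogarithmic degree, Huang et al. (2023) study feature learning, and Baranwal (2026) studies untrained message passing at constant degree. The closest sharp result is that of Wang & Wang (2024). They consider two balanced communities with Gaussian features and a constant label rate, and show that ridge regression and GCNs with an optimally weighted self-loop reach the exact recovery threshold. We know of no earlier result in which a trained GCN attains the optimal exponent or threshold of a general SBM.

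Our optimization argument builds on known ideas. It is a perceptron argument (Novikoff, 1962), as used for gradient descent with large or adaptive steps on separable data by Zhang et al. (2025) and Musat & Boumal (2026). We linearize a ReLU network near its initialization in the manner of Allen-Zhu et al. (2019) and Ji & Telgarsky (2020). Our data need not be separable, and we control the exceptional vertices by bounding their weights, as in smooth boosting (Servedio, 2003). The remaining difficulty is to certify exponentially small error probabilities, even below $1/n$, from the dependent vertices of one graph.

## 2 MAIN RESULTS

Fix $K\ge2$, a positive probability vector $\pi\in\mathbb R^K$, and a symmetric matrix $Q$ with positive entries and $\pi^\top Q\pi=1$. Each of $n$ vertices has a label $\ell(x)\in[K]$, and the $k$-th community $\mathcal V_k$ has $(\pi_k+o(1))n$ vertices. Edges appear independently with probabilities $p_{xy}=dQ_{\ell(x)\ell(y)}/n$, so the average degree is about $d$. Each label is revealed independently with probability $\lambda$. Let $M$ be the matrix with entries $m_{kj}=Q_{kj}\pi_j$ and rows $m_k$.

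The revealed vertices provide an *input set* $R$ and a *training set* $S$, specified below. Row $x$ of $X\in\mathbb R^{n\times K}$ is $e_{\ell(x)}$ if $x\in R$, and zero otherwise. With $\tilde A=A+I$ for the adjacency matrix $A$, and $\hat A=\tilde A/d$, the logits are

$$f=\hat A\,\phi\big([\hat AX,\ \iota\lambda\mathbf 1]\,W\big)V+\mathbf 1B^\top. \tag{1}$$

Here $\phi$ is the ReLU with $\phi'(0)=0$, and the parameters are $W\in\mathbb R^{(K+1)\times h}$, $V\in\mathbb R^{h\times K}$ and $B\in\mathbb R^K$. The choice $\iota=0$ is the architecture of Lu (2022), and $\iota=1$ adds a hidden bias.

**Assumption 2.1** (General sparse block model)**.** *The rows of $Q$ are distinct, $d\to\infty$, $d=n^{o(1)}$, and one of the following regimes holds. If $\iota=0$ in regime I, no two rows of $Q$ are proportional.*

| Regime | Label rate | $\iota$ | $N$ | $\nu_k$ |
|---|---|---|---|---|
| I | $\lambda d\to\infty$ | 0 or 1 | $d$ | $\sum_j m_{kj}\,\boldsymbol\delta_{m_j}$ |
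| II | $\lambda d\to c\in(0,\infty)$ | 1 | $d$ | $\sum_j m_{kj}\,\mathrm{Law}(\mathrm{Poi}(cm_j)/c)$ |
| III | $\lambda d\to0,\ \lambda d^2\to\infty$ | 0 | $\lambda d^2$ | $\sum_j (M^2)_{kj}\,\boldsymbol\delta_{e_j}$ |

The table defines a scale $N$ and finite measures $\nu_k$ on $\mathbb R^K$. In it, $\boldsymbol\delta_z$ is a point mass and $\mathrm{Poi}(cm_j)$ has independent Poisson coordinates. Every sequence of label rates with $\lambda d^2\to\infty$ has a subsequence in one of the regimes. Define

$$D=\min_{k\ne j}\ \max_{0\le u\le1}D_{kj}(u),\qquad D_{kj}(u)=\sum_z\Big[u\nu_k(z)+(1-u)\nu_j(z)-\nu_k(z)^u\nu_j(z)^{1-u}\Big].$$

We check in Appendix A that $D>0$. In regime I, $D$ is the Chernoff–Hellinger divergence of Abbe & Sandon (2015).

In regime I, both $R$ and $S$ are the whole revealed set. In regimes II and III, a vertex's own label would noticeably distort its input. There we hold out labels, as in Shi et al. (2021): each revealed vertex goes independently to $S$ with probability $1/\log n$, and otherwise to $R$.

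**Training.** Let $P(x)=\mathrm{softmax}(f(x))$, and put

$$L=-\frac1{|S|}\sum_{x\in S}\log P_{\ell(x)}(x),\qquad Z=\frac1{|S|}\sum_{x\in S}\big(1-P_{\ell(x)}(x)\big).$$

Initialize $B=0$ and the entries of $W,V$ independently from $\mathcal N(0,s^2)$. We call $\beta=\lambda s^2h$ the *output scale*. All parameters are updated simultaneously by

$$(W,V)\leftarrow(W,V)-\frac{\eta}{\lambda Z}\nabla_{W,V}L,\qquad B\leftarrow B-\frac{\eta\beta}{Z}\nabla_BL. \tag{2}$$

The factor $1/Z$ is the empirical version of Lu's learning rate. We run $T$ steps, stop early if $Z\le e^{-\beta}$, and return the iterate with the smallest $Z$.

Call every vertex *eligible* in regime I, and every vertex outside $R$ eligible otherwise. Thus all training vertices and all unrevealed vertices are eligible. A vertex is misclassified unless its label has the unique largest logit. Let $\mathrm{err}$ be the number of misclassified eligible vertices in the training graph, divided by $n$. Let $\mathrm{risk}$ be the expectation of the same quantity on an independent partially labeled graph.

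**Theorem 2.2.** *Under Assumption 2.1, for every $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma,\pi,Q,\iota$ and the regime (including $c$), with the following property. Fix $0<\eta\le1/C$ and $T\ge C/\eta$. Suppose that $h\ge C\log(2/\delta)$, that $\beta\ge C$, and that either $\beta=O(N)$ or $N/\log n\to\infty$. Then with probability at least $1-\delta-o(1)$ the returned network satisfies:*

*(a) $\mathrm{err},\mathrm{risk}\le e^{-\kappa N}$, for a constant $\kappa>0$ independent of $n$;*

*(b) if moreover $\beta\ge CN$, then*
$$\mathrm{err}\le e^{-(1-\gamma)DN},\qquad \mathrm{risk}\le\max\{e^{-(1-\gamma)DN},\,1/n\}.$$

*In particular, if $\liminf DN/\log n>1$ and $\gamma$ is small enough, the network in (b) classifies every unrevealed vertex correctly.*

The exponent, the range of label rates and the order of the width are all optimal.

**Theorem 2.3.**

1. *In regime I, suppose the labels are i.i.d. from $\pi$ and $\limsup\lambda<1$. Then every estimator misclassifies an expected fraction at least $e^{-(1+o(1))DN}$ of the vertices.*
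2. *In regimes II and III, every network (1), of any width and with any parameters, has risk at least $e^{-(1+o(1))DN}$. If $\limsup DN/\log n<1$, it makes an error on an independent graph with probability tending to one.*
3. *If $d\to\infty$, $\lambda d^2=O(1)$ and $\iota=0$, every network (1) misclassifies unrevealed vertices with probability bounded away from zero.*
4. *With probability at least $2^{-(K+1)h}$, training returns a constant classifier.*

The first item is the standard genie bound, which we include for completeness.

*Remark.*

- In Lu's setting we have $s=1$, $\iota=0$ and $N\asymp\log^3n$. Part (a) applies to every width $h\ge C\max\{\log(2/\delta),1/\lambda\}$. After $O(1)$ steps, the network makes no errors on the training graph and has risk $e^{-\Omega(\log^3n)}$.
- For two equal communities with edge probabilities $p\neq q$, regime I has $DN=\frac n2(\sqrt p-\sqrt q)^2$. This gives the threshold of Abbe et al. (2016). Regime III has $DN=\frac{\lambda n^2}4(\sqrt{p^2+q^2}-\sqrt{2pq})^2$.
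- Part (b) constrains the output scale rather than the width. For constant $\lambda$, one can take $s=1$ and $h\asymp d$, or any $h\ge C\log(2/\delta)$ and $s^2\asymp d/h$.
- Large constant degrees are covered too. Fix $\lambda,\gamma,\delta,\eta,T$ and take $\beta=Cd$. There is $d_0$ such that, for each constant $d\ge d_0$, (b) holds with probability at least $1-2\delta$ for all large $n$. Otherwise a diagonal sequence with $d\to\infty$ and $d\le\log n$ would contradict the theorem.

## 3 PRELIMINARIES

We write "w.h.p." for probability tending to one. Call $(R,S)$ *regular* if each of $|R\cap\mathcal V_k|$ and $|S\cap\mathcal V_k|$ is within a factor $1\pm n^{-1/4}$ of its mean. These means are $n^{1-o(1)}$, so by Chernoff's bound regularity fails with probability at most $\exp(-n^{1/2-o(1)})=e^{-\omega(N)}$. This is negligible in all our bounds, so we condition on a regular pair. Estimates are uniform over regular pairs and eligible vertices.

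Let $t^y$ be row $y$ of $\tilde AX$, and set

$$z_y=\Big(\frac{N}{\lambda d^2}\,t^y,\ \iota\Big)\in\mathcal O:=[0,\infty)^{K+1}.$$

We identify $z\in\mathbb R^K$ with $(z,\iota)$, so that $\nu_k$ is a measure on $\mathcal O$. Its total mass is written $|\nu_k|$. Unmarked norms are Euclidean.

**Definition 1.** A **score** is a pair $g=(\chi,b)$, where $b\in\mathbb R$ and $\chi:\mathcal O\to\mathbb R$ is continuous and positively homogeneous of degree one. Its value at $x$ and its norm are

$$g(x)=\frac1N\sum_y\tilde A_{xy}\chi(z_y)+b,\qquad \|g\|_*=\max\Big\{\sup_{\|z\|=1}|\chi(z)|,\ |b|\Big\}.$$

The **size** $U$ is the score $(\|\cdot\|,1)$. Thus $U(x)\ge1$ and $|g(x)|\le\|g\|_*U(x)$.

We use normalized parameters $\theta=((w_i,v_i)_{i\le h},b)$. Here $w_i$ is column $i$ of $W/(s\sqrt h)$, $v_i$ is row $i$ of $V/(s\sqrt h)$, and $b=B/\beta$. Row $y$ of $[\hat AX,\iota\lambda\mathbf 1]$ equals $(\lambda d/N)z_y$. Hence $f=\beta F_\theta$, where

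$$F_\theta(x)=\frac1N\sum_y\tilde A_{xy}\psi_\theta(z_y)+b,\qquad \psi_\theta(z)=\sum_iv_i\,\phi(w_i\cdot z).$$

For $j\ne\ell(x)$, define the margin $g_{xj}(\theta)=F_{\theta,\ell(x)}(x)-F_{\theta,j}(x)$. By the chain rule, (2) becomes

$$\theta_{t+1}=\theta_t+\eta G(\theta_t),\qquad G=\sum_{x\in S}\sum_{j\ne\ell(x)}\omega_{xj}\nabla g_{xj},\qquad \omega_{xj}=\frac{P_j(x)}{|S|Z}. \tag{3}$$

From the definitions and Cauchy–Schwarz,

$$\sum_{x,j}\omega_{xj}=1,\qquad \sum_j\omega_{xj}\le\frac1{|S|Z},\qquad \|\nabla g_{xj}\|\le2(1+\|\theta\|)U(x). \tag{4}$$

Throughout, $\epsilon=\gamma D/5$. Section 4 describes the tails of scores and constructs an optimal classifier. Section 5 shows that training competes with that classifier. Section 6 proves Theorem 2.2, and Section 7 proves Theorem 2.3.

## 4 CONCENTRATION AND SEPARATION OF OUTPUT

On sparse graphs the output does not concentrate at every vertex, so we need its exact large deviations. The proofs for this section are in Appendix A.

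**Theorem 4.1** (large deviations of output)**.** *For every fixed score $g=(\chi,b)$ and eligible $x\in\mathcal V_k$,*

$$\frac1N\log\mathbb E\,e^{Ng(x)}\longrightarrow b+\int(e^{\chi}-1)\,d\nu_k .$$

**Corollary 4.2.** *For every $a>0$ there is a constant $U_a$ such that $\mathbb E[U(x)\mathbb 1\{U(x)>U_a\}]\le e^{-aN}$ for eligible $x$ and large $n$.*

We write $\bar U=U_{2D}$.

**Theorem 4.3** (separation of output)**.** *There are fixed scores $F^*_k=(\psi^*_k,b^*_k)$, $k\in[K]$, such that for eligible $x\in\mathcal V_k$ and $j\ne k$,*

$$\mathbb P[F_k^*(x)-F_j^*(x)<\epsilon]\le e^{-(D-\epsilon-o(1))N}.$$

**Definition 2.** A vertex $x\in\mathcal V_k$ is **good** if $U(x)\le\bar U$ and $F_k^*(x)-F_j^*(x)\ge\epsilon$ for all $j\ne k$. Otherwise it is **bad**. The **bad mass** is $\zeta=|S|^{-1}\sum_{x\in S\text{ bad}}U(x)$.

**Corollary 4.4.** *W.h.p. $\zeta\le e^{-(D-2\epsilon)N}$. If $N/\log n\to\infty$, then w.h.p. $\zeta=0$.*

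We also need to know that rare neighborhoods do occur in the training set.

**Lemma 4.5.** *Let $Y=\sum_xY_x$, where $Y_x\in\{0,1\}$ is determined by the set of edges meeting the closed neighborhood of $x$. If $\mathbb EY\ge n^a$ for a constant $a>0$, then w.h.p. $Y\ge\frac12\mathbb EY$.*

## 5 DYNAMICS OF PARAMETERS

By (3), each step is an average of margin gradients. Until $Z$ is comparable to the bad mass, (4) forces this average to be carried by good vertices. The step then moves $\theta$ toward a network that imitates $F^*$. The proofs for this section are in Appendix B.

**Lemma 5.1** (initialization)**.** *For every $\epsilon'>0$ there are $\alpha,\rho\in(0,1]$ and $C'$ such that the following holds with probability at least $1-\delta$ when $h\ge C'\log(2/\delta)$. We have $\|\theta_0\|^2\le4K+2$, and there is $\theta^*$ with $\|\theta^*-\theta_0\|\le\rho$ such that*

$$\big\|F_\theta(x)+\nabla F_\theta(x)(\theta^*-\theta)-\alpha F^*(x)\big\|\le\alpha\epsilon'U(x)$$

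*for every graph, every vertex $x$, and every $\theta$ with $\|\theta-\theta^*\|\le\rho$.*

We use the lemma with $\epsilon'=\epsilon/(4\bar U)$ and call its event $\mathcal I$. Set $\mu=\min\{1,\alpha\epsilon/8\}$.

**Theorem 5.2** (descent)**.** *There are constants $C_1,\eta_0>0$ such that, on $\mathcal I$, if $\eta\le\eta_0$ and $\eta T>1/\mu$, the returned iterate satisfies*

$$Z\le Z_*:=\max\{C_1\zeta,\ Ke^{-\mu\beta}\}.$$

**Lemma 5.3** (bounded parameters)**.** *Fix $\eta$ and $T$, and suppose that $\beta=O(N)$ or $N/\log n\to\infty$. There is a constant $\Gamma$ such that, on $\mathcal I$ and outside an event of probability $o(1)$, all computed iterates satisfy $\|\theta_t\|\le\Gamma$.*

## 6 LEARNING GUARANTEE

The last ingredient converts a small value of $Z$ into a small error. Its second part gains a constant $\sigma$ in the exponent. This gain lets at most $n$ training vertices certify an error probability below $1/n$. The proof is in Appendix C.

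**Theorem 6.1.** *Fix $\Gamma,\tau>0$. Call a network of any width $\varphi$-fitted if $\|\theta\|\le\Gamma$ and $Z\le\frac12\varphi e^{-6\tau\beta}$.*

1. *There is $\kappa>0$ such that w.h.p. every $(\pi_{\min}/2)$-fitted network has $\mathrm{err},\mathrm{risk}\le e^{-\kappa N}$.*
2. *Fix $0<r\le\min\{D,\liminf(\log n)/N\}$. There is $\sigma>0$ such that w.h.p. every $e^{-rN}$-fitted network has $\mathrm{err},\mathrm{risk}\le e^{-(r+\sigma)N}$.*

*Proof of Theorem 2.2.* Take

$$C=\max\Big\{C',\ \frac1{\eta_0},\ \frac2\mu,\ \frac D\mu,\ \frac2\mu\log\frac{4K}{\pi_{\min}}\Big\}.$$

If $\beta=O(N)$, fix $C_\beta$ with $\beta\le C_\beta N$. Otherwise put $C_\beta=1$. Let $6\tau=\min\{\epsilon/C_\beta,\mu/2\}$. With probability at least $1-\delta-o(1)$, the event $\mathcal I$ and the conclusions of Corollary 4.4 and Lemma 5.3 hold. The returned network then has $\|\theta\|\le\Gamma$ and $Z\le Z_*$.

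(a) Since $\beta\ge C$,

$$Ke^{-\mu\beta}\le\tfrac14\pi_{\min}e^{-\mu\beta/2}\le\tfrac14\pi_{\min}e^{-6\tau\beta}.$$

If $N/\log n\to\infty$, then $\zeta=0$. Otherwise $6\tau\beta\le\epsilon N$. As $D-2\epsilon>\epsilon$, we then have $C_1\zeta\le\frac14\pi_{\min}e^{-6\tau\beta}$ for large $n$. In both cases the network is $(\pi_{\min}/2)$-fitted, and Theorem 6.1(1) applies.

(b) It suffices to treat subsequences along which $(\log n)/N$ tends to some $r_0\in[0,\infty]$. If $r_0=0$, part (a) gives $\mathrm{err},\mathrm{risk}<1/n$, and hence $\mathrm{err}=0$.

If $r_0>0$, then $\beta\le C_\beta N$. Put $r=\min\{D-5\epsilon,r_0\}$. Since $\mu\beta\ge DN$, for large $n$

$$Z_*\le e^{-(D-3\epsilon)N}\le e^{-rN}e^{-2\epsilon N}\le\tfrac12e^{-rN}e^{-6\tau\beta}.$$

Theorem 6.1(2) gives $\mathrm{err},\mathrm{risk}\le e^{-(r+\sigma)N}$. If $r=D-5\epsilon=(1-\gamma)D$, this is the claim. If $r=r_0$, the bound is eventually below $1/n$, and again $\mathrm{err}=0$.

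Finally, if $(1-\gamma)\liminf DN/\log n>1$, then (b) gives $\mathrm{err}<1/n$, so there are no errors. $\square$

## 7 LOWER BOUNDS

We exhibit a neighborhood that is likely enough under two different labels.

*Proof of Theorem 2.3.* Choose $k,j,u$ attaining $D$, and let $\nu^\dagger=\nu_k^u\nu_j^{1-u}$. Since $D>0$ and $D_{kj}(0)=D_{kj}(1)=0$, the point $u$ is interior. Setting the derivative to zero gives $\sum_z\nu^\dagger\log(\nu_k/\nu_j)=|\nu_k|-|\nu_j|$. The logarithm is bounded, so the series converges absolutely. It follows that

$$|\nu|+\sum_z\nu^\dagger(z)\Big(\log\frac{\nu^\dagger(z)}{\nu(z)}-1\Big)=D\qquad\text{for both }\nu=\nu_k\text{ and }\nu=\nu_j. \tag{5}$$

Suppose that vertices independently either remain blank or, with probability $O(N/n)$, receive a mark in the support of $\nu$. Suppose the expected number of marks is $(1+o(1))N|\nu|$, and that of each fixed mark $z$ is $(1+o(1))N\nu(z)$. For a finite set $\mathcal Z$, let $E$ be the event that each $z\in\mathcal Z$ occurs exactly $n_z=\lfloor N\nu^\dagger(z)\rfloor$ times and no other mark occurs.

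Choose the marked vertices one at a time. Excluding those already chosen lowers each expected count by $O(N^2/n)=o(1)$, so

$$\mathbb P[E]\ge e^{-(1+o(1))N|\nu|}\prod_{z\in\mathcal Z}\frac{((1+o(1))N\nu(z))^{n_z}}{n_z!}.$$

By Stirling's formula and (5), for any $a>0$ and a large enough $\mathcal Z$ this is eventually at least $e^{-(D+a)N}$, for both choices of $\nu$.

(1) Take an unrevealed vertex $x$ and give the estimator all other labels. W.h.p. these have proportions $\pi+o(1)$. Mark each neighbor $y$ of $x$ by $m_{\ell(y)}$. The mark counts are a sufficient statistic for $\ell(x)$, and $E$ fixes their values. So the Bayes error is at least $\pi_{\min}e^{-(D+a)N}$.

(2) Take $x\notin R$, and mark each neighbor $y\notin R$ by $t^y/c$ in regime II and by $t^y$ in regime III. In regime III, neighbors with $t^y=0$ contribute nothing to the logits and are left blank. Marks with $\|t^y\|_1\ge2$ then have expected number $o(N)$, and we let $E$ exclude them, which does not change the estimate above. The marks are independent.

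Independently of the marks, $x$ has no neighbor in $R$ with probability bounded below. On this event and $E$, the logits at $x$ take the same value whether $\ell(x)=k$ or $\ell(x)=j$. Hence all eligible vertices of one of these communities are misclassified with probability $\Omega(e^{-(D+a)N})$. This proves the risk bound, and Lemma 4.5 gives the second statement.

(3) By Markov's inequality, the ball of radius two about $x$ has $O(d^2)$ vertices with probability at least $1/2$. So, with probability bounded below, it contains no revealed label. In that case $f(x)=B$ whatever $\ell(x)$ is.

(4) With probability $2^{-(K+1)h}$ all entries of $W$ are negative. All neurons are then inactive, and $W,V$ never move. $\square$

## 8 FUTURE DIRECTIONS

Our constants come from approximation and compactness arguments and are not explicit. Quantitative versions would allow $K$ to grow. When $N=O(\log n)$, we obtain the sharp exponent only at output scale $\beta\asymp N$, where a good network lies near the initialization. Reaching it with unit variance and bounded width simultaneously remains open. It would also be interesting to know how much depth is needed to restore the exponent of regime I when labels are scarce.

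## REFERENCES

- E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.
- E. Abbe, C. Sandon. Community detection in general stochastic block models. *FOCS*, 2015.
- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
- A. Baranwal. The value of depth in message passing on sparse graphs. arXiv:2607.16676, 2026.
- A. Baranwal, K. Fountoulakis, A. Jagannath. Graph convolution for semi-supervised classification. arXiv:2102.06966, 2021.
- T. Cai, T. Liang, A. Rakhlin. Inference via message passing on partially labeled stochastic block models. arXiv:1603.06923, 2016.
- Q. Chen, W. Li, M. Qin, J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572, 2026.
- A. Dembo, O. Zeitouni. *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.
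- W. Huang et al. Quantifying the optimization and generalization advantages of graph neural networks over multilayer perceptrons. arXiv:2306.13926, 2023.
- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. *ICLR*, 2017.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- B. Liu, J. Wang, M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
- W. Lu. Learning guarantees for graph convolutional networks on the stochastic block model. *ICLR*, 2022.
- E. Mossel, J. Xu. Local algorithms for block models with side information. *ITCS*, 2016.
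- A.-A. Musat, N. Boumal. Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748, 2026.
- A. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
- H. Saad, A. Nosratinia. Community detection with side information. arXiv:1805.08901, 2018.
- R. Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- Y. Shi et al. Masked label prediction. *IJCAI*, 2021.
- H.-X. Wang, Z. Wang. Optimal exact recovery in semi-supervised learning. arXiv:2412.13754, 2024.
- S.-Y. Yun, A. Proutière. Optimal cluster recovery in the labeled stochastic block model. *NeurIPS*, 2016.
- A. Zhang, H. Zhou. Minimax rates of community detection in stochastic block models. *Ann. Statist.*, 2016.
- R. Zhang, J. Wu, L. Lin, P. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

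## A CONCENTRATION AND SEPARATION OF OUTPUT

In the appendices, $C$ denotes a constant that may change from line to line.

**Positivity of $D$.** By the strict AM–GM inequality, it suffices that the $\nu_k$ are distinct. In regimes I and II this holds because the $m_k$ are distinct, and point masses or product Poisson laws with distinct means are linearly independent. In regime III, equality of rows $k$ and $j$ of $M^2$ would give $(e_k-e_j)^\top Q\,\mathrm{diag}(\pi)\,Q(e_k-e_j)=0$. Rows $k$ and $j$ of $Q$ would then be equal.

*Proof of Theorem 4.1.* We may take $b=0$. The function $\Lambda(a)=\int(e^{a\chi}-1)\,d\nu_k$ is finite and smooth on $\mathbb R$, because $\chi$ grows at most linearly. We will write $Ng(x)=Y+\Xi$ so that, for every fixed real $a$,

$$\log\mathbb Ee^{aY}=N\Lambda(a)+o(N),\qquad \log\mathbb Ee^{|a\Xi|}=o(N). \tag{6}$$

This suffices. Indeed, for conjugate exponents $\vartheta,\vartheta'$, Hölder's inequality gives

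$$\mathbb Ee^{Y+\Xi}\le(\mathbb Ee^{\vartheta Y})^{1/\vartheta}(\mathbb Ee^{\vartheta'|\Xi|})^{1/\vartheta'},\qquad \mathbb Ee^{Y/\vartheta}\le(\mathbb Ee^{Y+\Xi})^{1/\vartheta}(\mathbb Ee^{\vartheta'|\Xi|})^{1/\vartheta'}.$$

So all limit points of $N^{-1}\log\mathbb Ee^{Y+\Xi}$ lie between $\vartheta\Lambda(1/\vartheta)$ and $\Lambda(\vartheta)/\vartheta$, and we let $\vartheta\downarrow1$.

Let $\mathcal F$ be generated by the edges at $x$, and let $y\ne x$ have label $j$. Given $\mathcal F$, the coordinates $t_i^y$ are independent binomials with means $(1+o(1))\lambda dm_{ji}$, shifted by at most 2. The shift comes from the self-loop and the edge $xy$, and it vanishes when $x,y\notin R$. In all regimes, the binomial moment generating function gives

$$\mathbb E[e^{a\|z_y\|}\mid\mathcal F]=O(1)\quad\text{for every fixed }a. \tag{7}$$

We also use the inequality of Finner (1992): if each of a family of independent variables enters at most two of the nonnegative functions $H_y$, then $\mathbb E\prod_yH_y\le\prod_y(\mathbb EH_y^2)^{1/2}$. It applies to functions of the $z_y$ given $\mathcal F$, since an edge affects $z_y$ only at its endpoints.

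*Regime I.* Put

$$Y=\sum_{y\sim x}\chi(m_{\ell(y)}),\qquad \Xi=\chi(z_x)+\sum_{y\sim x}\big(\chi(z_y)-\chi(m_{\ell(y)})\big).$$

Then $\log\mathbb Ee^{aY}=\sum_{y\ne x}\log\big(1+p_{xy}(e^{a\chi(m_{\ell(y)})}-1)\big)=N\Lambda(a)+o(N)$.

Since $\lambda d\to\infty$, Chebyshev's inequality gives $z_y\to m_{\ell(y)}$ in conditional probability, uniformly in the conditioning. By continuity of $\chi$ and the uniform integrability supplied by (7),

$$\mathbb E\big[e^{2|a|\,|\chi(z_y)-\chi(m_{\ell(y)})|}\mid\mathcal F\big]=1+o(1).$$

Also $\|z_x\|\le1+(1+\deg x)/(\lambda d)$. Finner's inequality now gives $\mathbb E[e^{|a\Xi|}\mid\mathcal F]\le C(1+o(1))^{\deg x}$. The expectation of this bound is $e^{o(d)}$.

*Regimes II and III.* Here $x\notin R$. Put

$$Y=\sum_{y\sim x,\ y\notin R}\chi(z_y),\qquad \Xi=\chi(z_x)+\sum_{y\sim x,\ y\in R}\chi(z_y).$$

The variables $A_{xy}$ and $z_y$, for $y\notin R\cup\{x\}$, depend on disjoint sets of edges. Therefore

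$$\log\mathbb Ee^{aY}=\sum_{y\notin R\cup\{x\}}\log\Big(1+p_{xy}\big(\mathbb Ee^{a\chi(z_y)}-1\big)\Big).$$

Since $\lambda\to0$, the $p_{xy}$ with $\ell(y)=j$ in this sum add up to $(1+o(1))dm_{kj}$. In regime II, $z_y$ converges in law to $\mathrm{Poi}(cm_j)/c$, and (7) gives convergence of the expectations. In regime III we have $\chi(0)=0$, and the event $\|t^y\|_1\ge2$ contributes $O((\lambda d)^2)$. Hence

$$\mathbb Ee^{a\chi(z_y)}-1=\lambda d\sum_im_{ji}(e^{a\chi(e_i)}-1)+o(\lambda d).$$

In both regimes the first part of (6) follows.

Let $d_R$ be the number of neighbors of $x$ in $R$. We have $\|z_x\|\le1+Cd_R$. By (7) and Finner's inequality, $\mathbb E[e^{|a\Xi|}\mid\mathcal F]\le C^{1+d_R}$. As $d_R$ is a sum of independent indicators with bounded total mean, $\mathbb Ee^{|a\Xi|}=O(1)$. $\square$

*Proof of Corollary 4.2.* Theorem 4.1 gives $\mathbb Ee^{NU}\le e^{CN}$. For $N\ge2$ we have $U\mathbb 1\{U>U_a\}\le e^{NU-NU_a/2}$. Take $U_a=2(C+a)$. $\square$

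*Proof of Theorem 4.3.* The measures $\nu_k$ have a common support, on which their ratios are bounded above and below. On that support put $\psi_k^*=\log(\nu_k/\nu_1)$, and let $b_k^*=-|\nu_k|$. These are the Poisson log-likelihoods, up to a term independent of $k$.

We extend $\psi_k^*$ to a continuous homogeneous function on $\mathcal O$. If $\iota=0$, the support is finite and lies on distinct rays, so such an extension exists. If $\iota=1$, the support is a closed discrete subset of the slice $z_{K+1}=1$. Extend $\psi^*_k$ boundedly and continuously to the slice. Then put $\psi_k^*(z)=z_{K+1}\psi_k^*(z/z_{K+1})$, with value zero when $z_{K+1}=0$.

Let $g^*=F_k^*-F_j^*$, and let $u$ maximize $D_{kj}$. By Theorem 4.1,

$$\frac1N\log\mathbb Ee^{-(1-u)Ng^*(x)}\to(1-u)(|\nu_k|-|\nu_j|)+\sum_z\nu_k^u\nu_j^{1-u}-|\nu_k|=-D_{kj}(u)\le-D.$$

Markov's inequality finishes the proof. $\square$

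*Proof of Corollary 4.4.* By Corollary 4.2 and Theorem 4.3,

$$\mathbb E[U(x)\mathbb 1\{x\text{ bad}\}]\le K\bar Ue^{-(D-\epsilon-o(1))N}+e^{-2DN}.$$

Markov's inequality gives the first claim. Since $U\ge1$, a union bound gives the second. $\square$

*Proof of Lemma 4.5.* For a pair $e$ of vertices, let $\mathcal B_e$ be the union of their closed neighborhoods. This set does not depend on $A_e$, and changing $A_e$ affects $Y_x$ only for $x\in\mathcal B_e$. Write superscripts $(e,1)$ and $(e,0)$ for the two settings of $A_e$. By the Efron–Stein and Cauchy–Schwarz inequalities,

$$\mathrm{Var}\,Y\le\sum_ep_e(1-p_e)\,\mathbb E\Big[|\mathcal B_e|\sum_{x\in\mathcal B_e}(Y_x^{e,1}+Y_x^{e,0})\Big]\le\mathbb E\sum_xY_x\sum_{e:\,x\in\mathcal B_e}(A_e+p_e)|\mathcal B_e|.$$

We have $x\in\mathcal B_e$ exactly when $e$ meets the closed neighborhood of $x$. So the inner sum is at most $C(\Delta+d)^3$, where $\Delta$ is the maximum degree. By Chernoff's bound, $\Delta\le Cd+\log^2n=n^{o(1)}$ except with probability $n^{-5}$. Hence $\mathrm{Var}\,Y\le n^{o(1)}\mathbb EY+o(1)$, and Chebyshev's inequality applies. $\square$

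## B DYNAMICS OF PARAMETERS

*Proof of Lemma 5.1.* **Approximation.** Linear combinations of ReLUs of affine functions are dense in the continuous functions on any compact set (Leshno et al., 1993). On the simplex $\{z\in\mathcal O:\sum_iz_i=1\}$, every affine function agrees with a linear one. By homogeneity, some finite sum $\sum_ma_m\phi(w'_m\cdot z)$ is therefore within $\epsilon'\|z\|/4$ of $\psi^*(z)$ on $\mathcal O$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^{K+1}$. Replace each $\phi(w'_m\cdot z)$ by the mean of $\phi(\xi\cdot z)$ given that $\xi$ lies in a small ball about $w_m'$. This yields a bounded function $a:\mathbb R^{K+1}\to\mathbb R^K$ such that

$$\bar\psi(z):=\mathbb E[a(\xi)\phi(\xi\cdot z)]\qquad\text{satisfies}\qquad\|\bar\psi(z)-\psi^*(z)\|\le\epsilon'\|z\|/2.$$

In the rest of the proof, $C$ may depend on $a$, $b^*$ and $K$, but not on $\alpha$ or $h$.

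**The reference network.** Write the initial weights as $w_i^0=\xi_i/\sqrt h$ and $v_i^0=\xi_i'/\sqrt h$, with $\xi_i,\xi'_i$ standard Gaussian. Let $\theta^*$ have first layer $w_i^0$, second layer $v_i^*=v_i^0+\alpha a(\xi_i)/\sqrt h$, and bias $\alpha b^*$. Then

$$\|\theta^*-\theta_0\|\le\rho:=\alpha(1+\sup\|a\|+\|b^*\|).$$

We take $\alpha$ small enough that $\rho\le1$. Fix a finite $\alpha^2$-net of the unit vectors in $\mathcal O$, and let $E_z=\{i:|w_i^0\cdot z|\le\alpha^{2/3}\|v_i^0\|\}$. We require that $\|\theta_0\|^2\le4K+2$ and that, at every net point,

$$\|\psi_{\theta^*}(z)-\alpha\bar\psi(z)\|\le\alpha^2,\qquad \sum_{i\in E_z}\|v_i^0\|^2\le C\alpha^{2/3}. \tag{8}$$

The quantities $\|\theta_0\|^2$, $\psi_{\theta^*}(z)$ and $\sum_{i\in E_z}\|v_i^0\|^2$ are averages of $h$ i.i.d. sub-exponential variables. Their means are $2K+1$, $\alpha\bar\psi(z)$, and at most $\alpha^{2/3}\mathbb E\|\xi'_1\|^3$, respectively. By Bernstein's inequality and a union bound, the requirements hold with probability at least $1-\delta$ once $h\ge C'\log(2/\delta)$, where $C'$ depends on $\alpha$.

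**Linearization.** Let $\|\theta-\theta^*\|\le\rho$, and put $\psi^\sharp=\psi_\theta+\nabla\psi_\theta\,(\theta^*-\theta)$. Since $\phi(u)=u\phi'(u)$,

$$\psi^\sharp(z)-\psi_{\theta^*}(z)=\sum_iv_i^*\big(\phi'(w_i\cdot z)-\phi'(w_i^0\cdot z)\big)\,w_i^0\cdot z+\sum_i(v_i^*-v_i)\,\phi'(w_i\cdot z)\,(w_i-w_i^0)\cdot z.$$

Let $\|z\|=1$ and $\Delta_i=\|w_i-w_i^0\|$, so that $\sum_i\Delta_i^2\le\rho^2$. The second sum has norm at most $\rho^2$. A term of the first sum vanishes unless $|w_i^0\cdot z|\le\Delta_i$. Splitting $v_i^*=v_i^0+(v_i^*-v_i^0)$, we obtain

$$\|\psi^\sharp(z)-\psi_{\theta^*}(z)\|\le2\rho^2+\mathcal E(z),\qquad \mathcal E(z)=\sum_i\|v_i^0\|\,\big(2\Delta_i-|w_i^0\cdot z|\big)_+.$$

At a net point, use Cauchy–Schwarz and (8) for $i\in E_z$. For $i\notin E_z$, use $(2\Delta-u)_+\le\Delta^2/u$. This gives

$$\mathcal E(z)\le2\rho\,(C\alpha^{2/3})^{1/2}+\rho^2\alpha^{-2/3}\le C\alpha^{4/3}.$$

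The functions $\mathcal E$, $\psi_{\theta^*}$ and $\bar\psi$ are $C$-Lipschitz, so passing from the net to all unit vectors costs $C\alpha^2$. By homogeneity,

$$\|\psi^\sharp(z)-\alpha\psi^*(z)\|\le(\alpha\epsilon'/2+C\alpha^{4/3})\|z\|\le\alpha\epsilon'\|z\|\qquad(z\in\mathcal O),$$

provided $\alpha$ is a small enough constant. The linearized bias is exactly $\alpha b^*$. Summing over the closed neighborhood of $x$ proves the lemma. $\square$

*Proof of Theorem 5.2.* Consider any $\theta$ with $\|\theta-\theta^*\|\le\rho$ and $Z>Z_*$. Let $g^\sharp_{xj}=g_{xj}+\langle\nabla g_{xj},\theta^*-\theta\rangle$. By Lemma 5.1,

$$g_{xj}^\sharp\ge\alpha\big(F^*_{\ell(x)}(x)-F_j^*(x)-2\epsilon'U(x)\big).$$

At a good vertex this is at least $\alpha\epsilon/2\ge4\mu$. At any vertex it is at least $4\mu-C_0U(x)$, where $C_0=4+2\epsilon'+2\max_k\|F_k^*\|_*$. Set $C_1=C_0/\mu\ge1$. By (4),

$$\sum_{x\text{ bad}}\sum_j\omega_{xj}U(x)\le\frac\zeta Z\le\frac1{C_1}. \tag{9}$$

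Therefore $\sum\omega_{xj}g_{xj}^\sharp\ge3\mu$.

Next we bound the current margins. Since $P_j(x)\le e^{-\beta g_{xj}}$, Jensen's inequality gives

$$\sum\omega_{xj}g_{xj}\le\frac1\beta\sum\omega_{xj}\log\frac1{P_j(x)}\le\frac1\beta\log\sum\frac{\omega_{xj}}{P_j(x)}=\frac1\beta\log\frac{K-1}Z\le\mu.$$

Subtracting, we find $\langle G,\theta^*-\theta\rangle\ge2\mu$.

We have $\|\theta\|\le\sqrt{4K+2}+2$. By (4) and (9), it follows that

$$\|G\|\le C_2:=2\big(3+\sqrt{4K+2}\big)(\bar U+1).$$

For $\eta\le\eta_0:=\mu/C_2^2$ we conclude that

$$\|\theta+\eta G-\theta^*\|^2\le\|\theta-\theta^*\|^2-4\eta\mu+\eta^2C_2^2\le\|\theta-\theta^*\|^2-\eta\mu.$$

Now suppose that all computed iterates have $Z>Z_*$. Since $Z_*>e^{-\beta}$, there is no early stop. By induction the iterates stay within $\rho$ of $\theta^*$, and $\|\theta_T-\theta^*\|^2\le\rho^2-T\eta\mu<0$. This is a contradiction. $\square$

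*Proof of Lemma 5.3.* We claim that w.h.p. $\sum\omega_{xj}U(x)\le U'+1$ at every step taken, for a constant $U'$. If $N/\log n\to\infty$, then w.h.p. all training vertices are good, and $U'=\bar U$ works.

If $\beta\le C_\beta N$, take $U'=U_{C_\beta+1}$. By Corollary 4.2 and Markov's inequality, w.h.p.

$$\frac1{|S|}\sum_{x\in S}U(x)\mathbb 1\{U(x)>U'\}\le e^{-C_\beta N}\le e^{-\beta}.$$

A step is taken only when $Z>e^{-\beta}$, so (4) proves the claim.

By (3) and (4), each step multiplies $1+\|\theta\|$ by at most $1+2\eta(U'+1)$. Hence $\Gamma=(1+\sqrt{4K+2})\,e^{2\eta T(U'+1)}$ suffices. $\square$

## C LEARNING GUARANTEE

*Proof of Theorem 6.1.* **A finite family of scores.** If $\|\theta\|\le\Gamma$, each difference $F_{\theta,k}-F_{\theta,j}$ is a score $(\chi,b)$ in which $\chi$ is $\Gamma^2$-Lipschitz and $|b|\le2\Gamma$. By the Arzelà–Ascoli theorem, the set of all such scores has a finite $(\tau/\bar U)$-net $\mathcal G$ in $\|\cdot\|_*$. The net does not depend on $n$ or on the width.

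We will choose deterministic numbers $a_{g,k}$ such that w.h.p., for all $g\in\mathcal G$ and $k\in[K]$,

$$\#\{x\in S\cap\mathcal V_k:\ U(x)\le\bar U,\ g(x)<a_{g,k}+\tau\}\ge\varphi|S|. \tag{10}$$

Call a vertex $x$ of label $k$, in any graph, *typical* if $U(x)\le\bar U$ and $g(x)>a_{g,k}-2\tau$ for all $g\in\mathcal G$.

**Typical vertices are classified correctly.** Assume (10), and take a $\varphi$-fitted network. Fix $k\ne j$, let $\hat g=F_{\theta,k}-F_{\theta,j}$, and choose $g\in\mathcal G$ within $\tau/\bar U$ of $\hat g$. The two scores differ by at most $\tau$ at every vertex of size at most $\bar U$.

By averaging, some vertex $x$ counted in (10) satisfies

$$\frac1{1+e^{\beta\hat g(x)}}\le1-P_k(x)\le\frac Z\varphi\le\frac12e^{-6\tau\beta}.$$

Thus $\hat g(x)\ge6\tau$, so $g(x)\ge5\tau$, and so $a_{g,k}>4\tau$. Every typical vertex $x'$ of label $k$ then has $\hat g(x')>a_{g,k}-3\tau>0$. Since $j$ was arbitrary, $x'$ is classified correctly.

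It remains to choose the $a_{g,k}$, verify (10), and bound the probability of being atypical.

**Rate functions.** Fix $g\in\mathcal G$ and an eligible $x\in\mathcal V_k$. By Theorem 4.1, $N^{-1}\log\mathbb Ee^{Nag(x)}$ converges for all real $a$ to a finite, differentiable function. We apply the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6). Writing $J$ for the Legendre transform of the limit, it states that

$$\limsup\tfrac1N\log\mathbb P[g(x)\in E]\le-\inf_EJ\quad(E\text{ closed}),\qquad \liminf\tfrac1N\log\mathbb P[g(x)\in E]\ge-\inf_EJ\quad(E\text{ open}).$$

The function $J$ is convex, has compact sublevel sets, and has a unique zero.

**Part 1.** Let $a_{g,k}$ be the zero of $J$. Since $\mathcal G$ is finite, there is $\kappa>0$ such that, except with probability $e^{-2\kappa N}$, we have $U(x)\le\bar U$ and $|g(x)-a_{g,k}|<\tau$ for all $g\in\mathcal G$. Markov's inequality gives (10) with $\varphi=\pi_{\min}/2$. It also shows that w.h.p. at most $ne^{-\kappa N}$ eligible vertices are atypical, which bounds $\mathrm{err}$. The same probability estimate on an independent graph bounds $\mathrm{risk}$.

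**Part 2.** For $r'>0$, let $a(r')=\min\{a:J(a)\le r'\}$. This function is finite and convex, so it is continuous on $(0,\infty)$. Choose $\sigma\in(0,r/2)$ such that

$$a(r-2\sigma)-a(r+2\sigma)\le\tau$$

for each of the finitely many pairs $(g,k)$. Set $a_{g,k}=a(r-2\sigma)$.

By the lower bound for open sets, a vertex of $S\cap\mathcal V_k$ is counted in (10) with probability at least

$$e^{-(r-2\sigma+o(1))N}-e^{-2DN}.$$

The expected count is therefore at least $|S|e^{-(r-\sigma)N}$ for large $n$. Since $rN\le(1+o(1))\log n$ and $|S|=n^{1-o(1)}$, this is at least $n^{\sigma/r-o(1)}$. Lemma 4.5 now gives (10) with $\varphi=e^{-rN}$.

On the other hand, $a_{g,k}-2\tau<a(r+2\sigma)$, so $J>r+2\sigma$ on $(-\infty,a_{g,k}-2\tau]$. By the upper bound for closed sets, an eligible vertex is atypical with probability at most

$$|\mathcal G|\,e^{-(r+2\sigma-o(1))N}+e^{-2DN}\le e^{-(r+2\sigma-o(1))N},$$

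where we used $r+2\sigma<2D$. This gives $\mathrm{risk}\le e^{-(r+\sigma)N}$. By Markov's inequality, w.h.p. $\mathrm{err}\le e^{-(r+\sigma)N}$ as well. $\square$
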